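\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Minimax estimation of the ruin probability for a risk process perturbed by diffusion: a staircase in the initial capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compound Poisson risk process perturbed by diffusion is recorded with step $h$ up to time $T$. The claims are unobserved and bounded by $Q$. We determine the minimax relative error for the ruin probability jointly in $T$, $h$ and the initial capital $x$. For fixed $x$ it has order $T^{-1/2}+m^{-(2k+1)}$, where $m=m(T,h)$ is explicit and $k=\lfloor x/Q\rfloor+1$ is the least number of claims that can exceed the capital. The exponent therefore jumps at every multiple of $Q$. With a fixed step the rate is logarithmic at every fixed capital, but becomes parametric once the capital passes $(Q/4)\log T/\log\log T$. One estimator attains all these rates simultaneously. A second, explicit estimator is asymptotically normal under an essentially optimal sampling condition.
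\end{abstract}

\section{Introduction}

Following Gerber \cite{Ge}, we describe the reserve of an insurer by
\begin{equation}
X_t=x+ct+\sigma W_t-\sum_{i=1}^{N_t}\gamma_i .
\end{equation}
Here $W$ is a Brownian motion, $(N_t)$ is a Poisson process of intensity $\lambda$, and the claims $\gamma_i$ have law $F$ and mean $\mu$. All of these are independent. Let $\psi(x)=P(\inf_tX_t\le0)$ be the ruin probability and $\Phi=1-\psi$ the survival probability. We wish to estimate $\psi$ from the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, $1\le i\le n$, with no parametric model for $F$. Their law does not involve $x$, so one record serves for every capital. Put $T=nh$.

Cai, Guo and You \cite{CGY} studied this problem for claims confined to a bounded interval, as they are under a policy limit or an excess-of-loss treaty. They detect the claims with the threshold method of \cite{Ma} and invert a Laplace transform. If $nh^{1+\beta}\to0$ for some $\beta\in(0,1)$, their integrated squared error is $O_P(1/\log T)$.

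Parametric rates are available when the claims themselves are observed \cite{Pi,Du}. For L\'evy risk models, Shimizu and Zhang \cite{SZ} and Irie and Shimizu \cite{IS} obtain asymptotic normality from a discrete record supplemented by the large claims; \cite{IS} assumes $nh^2\to0$. Zhang and Yang \cite{ZY1,ZY2} bound the risk of Fourier estimators that use the discrete record alone. Capitals proportional to the sample size are treated by large deviations in \cite{HPZ}.

We show that for bounded claims no single rate describes the problem, because its difficulty depends on the capital. Set $L=\log T$ and
\begin{equation}\label{m}
k(x)=\lfloor x/Q\rfloor+1,\qquad
m=\begin{cases}\sqrt{L/h},& hL\le1,\\ L/\log(ehL),& hL>1.\end{cases}
\end{equation}
For the class $\Theta$ of Section \ref{pre}, with claims in $[0,Q]$, we prove
\begin{equation}\label{main}
\frac{x}{C\sqrt T}+\Big(\frac1{Cm}\Big)^{2k(x)+1}
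\le\inf_{\hat\psi}\sup_{\Theta}E\Big|\log\frac{\hat\psi}{\psi(x)}\Big|
\le\frac{Cx}{\sqrt T}+\Big(\frac Cm\Big)^{2k(x)+1}.
\end{equation}
Given $\eta\in(0,Q/4]$, one constant $C$ serves for all $T\ge3$, all $h\le1$ and all $x$ with $\eta\le x\le k(x)Q-\eta$. Every fixed $x>0$ is covered by taking $\eta$ small. There are three consequences as $T\to\infty$.
\begin{enumerate}
\item At a fixed capital, the rate $T^{-1/2}$ is attainable if and only if $T(h/\log T)^{2k(x)+1}$ stays bounded. Apart from logarithms, this means $nh^4=O(1)$ below $Q$, $nh^6=O(1)$ on $[Q,2Q)$, $nh^8=O(1)$ on $[2Q,3Q)$, and so on.
\item At a fixed capital and a fixed step, the minimax rate is $(\log\log T/\log T)^{2k(x)+1}$.
\item At a fixed step and a capital $x\sim\alpha Q\log T/\log\log T$, the rate is $T^{-\min(2\alpha,1/2)+o(1)}$. So a small ruin probability can be estimated far more accurately than a moderate one, even in relative terms.
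\end{enumerate}
We know of no earlier result in which the exponent of the rate depends on the capital.

The mechanism is the following. The data resolve $F$ down to the scale $1/m$. When $\Phi(x)$ is expanded in convolution powers of $F$, the $j$-th term has a singularity of order $2j+1$ where $j$ claims add up to $x$. For $j<k(x)$ the claims cannot cross this singularity, so the first term that causes a loss is the one with $j=k(x)$.

Several ingredients come from earlier work. D\"oring and Savov \cite{DS} used convolution series to relate the higher differentiability of potential densities to the atoms of a L\'evy measure; see \cite{BOS} for such series for scale functions. Minimum distance fitting of a L\'evy triplet is taken from \cite{NR,KR}. The frequency $\sqrt{L/h}$ appears in \cite{KR,JR}. Moment matching and the scale $\log n/\log\log n$ are familiar from \cite{LNS,CL}, and polynomial extrapolation of analytic functions from \cite{DT}. The new steps are a stability inequality that counts claims (Proposition \ref{stab}) and a lower bound that isolates the interaction of $k$ claims, with constants controlled as $k\to\infty$.

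Section \ref{pre} fixes the notation and defines the estimator. Section \ref{up} proves the upper bound. Section \ref{low} proves the lower bound and the three consequences. Section \ref{clt} treats asymptotic normality.

\section{Preliminaries}\label{pre}

\subsection{General notation}

\begin{itemize}
\item The parameter is $\theta=(c,D,\nu)$, where $D=\sigma^2/2$ and $\nu=\lambda F$. We write $\bar c=c-\lambda\mu$.
\item $\int_{(b)}$ is the upward integral along $\Re s=b$. We write $u=\Im s$ and $y_-=\max(-y,0)$.
\item $C,C_1,\dots$ are constants depending only on $A$ and $Q$ below, and in Section \ref{low} also on $\eta$. Unless we say otherwise, they do not depend on $n,h,x,k$ or $\theta$. The value of $C$ may change from line to line.
\end{itemize}

Fix $A\ge2$ and $0\le\Gamma<Q$. Two assumptions are in force throughout.

\medskip\noindent
$\mathbf A.$ The parameter lies in the convex set $\Theta$ defined by
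\[
A^{-1}\le D\le A,\quad c\le A,\quad\lambda\le A,\quad\bar c\ge A^{-1},\quad\operatorname{supp}\nu\subset[\Gamma,Q].
\]
$\mathbf B.$ $0<h\le1$ and $T\ge3$.

\medskip
No smoothness of $F$ is assumed, and $c,\sigma,\lambda$ may all be unknown. From \eqref{m} and $\log y\le\sqrt y$ we have
\begin{equation}\label{mf}
m\ge L\ge1\quad\text{if }hL\le1;\qquad 1\le m\le L\ \text{ and }\ ehm\ge\sqrt{ehL}\quad\text{if }hL>1.
\end{equation}

\subsection{The Laplace exponent}

We have $Ee^{s\Delta_iX}=e^{h\kappa(s)}$, where
\[
\kappa=p+J,\qquad p(s)=Ds^2+cs,\qquad J(s)=\int(e^{-sy}-1)\,\nu(dy).
\]
These functions are entire, and for real $b$
\begin{equation}\label{re}
|J(s)|\le2Ae^{Q(\Re s)_-},\qquad \Re\kappa(b+iu)\le\kappa(b)-Du^2 .
\end{equation}
On the real line $\kappa''\ge2D$ and $\kappa'(0)=\bar c>0$. Hence $\kappa$ has exactly one negative zero $-R$. Since $DR^2-cR\le\kappa(-R)=0$, we get $R\le A^2$. Then $0\le-\bar cR+CR^2$ gives $R\ge1/C$. The convex function $\kappa(b)-Db(b+R)$ vanishes at $-R$ and $0$, so
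\begin{equation}\label{cvx}
\kappa(b)\le Db(b+R)\quad(-R\le b\le0),\qquad|\kappa'(-R)|\ge DR .
\end{equation}
The reserve at ruin lies in $[-Q,0]$. Optional stopping of $e^{-RX_t}$ therefore gives Lundberg's bounds
\begin{equation}\label{lund}
e^{-R(x+Q)}\le\psi(x)\le e^{-Rx}.
\end{equation}

We use the formula of Dufresne and Gerber \cite{DG}:
\begin{equation}\label{pk}
\Phi(x)=\sum_{j\ge0}(1-\rho)\rho^jP(Z_j\le x),\qquad\rho=\lambda\mu/c .
\end{equation}
Here $Z_j=E_0+\sum_{i=1}^j(E_i+E_i')$, the $E_i$ are exponential with rate $c/D$, the $E_i'$ have density $(1-F)/\mu$, and all are independent. Equivalently, $\Phi$ has Laplace transform $\bar c/\kappa(s)$ for $\Re s>0$. Together with \eqref{re}, this shows that $0$ is the only zero of $\kappa$ in $\Re s>-R$. Inverting the transform and crossing the pole at $0$ gives
\begin{equation}\label{inv}
\frac{\bar c}{2\pi i}\int_{(b)}\frac{e^{sx}}{\kappa(s)}\,ds=
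\begin{cases}\Phi(x),&b>0,\\-\psi(x),&-R<b<0.\end{cases}
\end{equation}
Finally, let $a=2A^2e^{A^2Q}$. Then
\begin{equation}\label{a}
|p(s)|\ge\frac{|s|^2}{2A},\qquad\frac{2Ae^{A^2Q}}{|p(s)|}\le\frac12\Big(\frac a{|s|}\Big)^2\qquad(|s|\ge a).
\end{equation}

\subsection{Estimator of the ruin probability}

Let $S=\{s:|\Re s|\le2a\}$ and
\[
\varphi_n(s)=\frac1n\sum_{i=1}^ne^{s\Delta_iX},\qquad
d_n(\theta)=\sup_{s\in S}\frac{|\varphi_n(s)-e^{h\kappa_\theta(s)}|}{h(1+|s|)^2}.
\]
Choose $\hat\theta_n\in\Theta$ with $d_n(\hat\theta_n)\le\inf_\Theta d_n+T^{-1/2}$, and let $\hat\psi_n$ be the ruin probability of the model $\hat\theta_n$. The function $d_n$ is continuous for the weak topology on $\nu$, so a measurable choice can be made in a countable dense subset of $\Theta$. The estimator involves no threshold or bandwidth.

\section{Relative Error of the Estimator}\label{up}

\subsection{A bound for all capitals at once}

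\begin{thm}\label{upper}
There is a constant $C$ such that, with
\[
e_n(x)=\frac{C(1+x)}{\sqrt T}+\Big(\frac Cm\Big)^{2k(x)+1},
\]
we have
\[
\sup_{\theta\in\Theta}E_\theta\sup_{x>0}\frac{|\log\hat\psi_n(x)-\log\psi(x)|^2}{e_n(x)^2}\le1 .
\]
\end{thm}

In particular the integrated squared error on a bounded interval is $O_P(T^{-1}+m^{-6})$. Under the sampling condition of \cite{CGY} this is $O_P(1/T)$.

\subsection{The proof of Theorem \ref{upper}}

Only the first of the three steps is probabilistic.

\begin{lem}\label{emp}
$E_\theta\,d_n(\theta)^2\le C/T$ for all $\theta\in\Theta$.
\end{lem}

\begin{proof}
Let $B=2a+1$. For $|\Re s|\le B$ and real $y$,
\[
|e^{sy}-1|^2\le|s|^2y^2e^{2B|y|}\le C|s|^2(\cosh(3By)-1).
\]
Also $E\cosh(3B\Delta_1X)-1=\frac12(e^{h\kappa(3B)}+e^{h\kappa(-3B)})-1\le Ch$. Hence $E|\varphi_n(s)-e^{h\kappa(s)}|^2\le Ch^2|s|^2/T$. The mean value inequality on unit discs gives
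\[
d_n(\theta)^2\le\frac C{h^2}\int_{-B}^B\int_{\mathbb R}\frac{|\varphi_n(b+iu)-e^{h\kappa(b+iu)}|^2}{(1+|u|)^4}\,du\,db .
\]
Now take expectations.
\end{proof}

For two distinct parameters $\theta_0,\theta_1\in\Theta$ put $g=\kappa_1-\kappa_0$ and
\[
G(r)=\max_{|s|\le r}|g(s)|,\qquad M(r)=\max_{|\Re s|\le a,\ |\Im s|\le r}|g(s)|.
\]
The next inequality shows that each additional amount $Q$ of capital damps the frequency $r$ by a further factor $(a/r)^2$.

\begin{prop}\label{stab}
For $x>0$ and $k=k(x)$,
\begin{equation}\label{st}
|\log\psi_1(x)-\log\psi_0(x)|\le C(1+x)G(2a)+C\int_a^\infty M(r)\Big(\frac ar\Big)^{2k+2}dr .
\end{equation}
\end{prop}

\begin{proof}
The parameter $\theta_t=(1-t)\theta_0+t\theta_1$ lies in $\Theta$ and has exponent $\kappa_0+tg$. Fix $t\in[0,1]$ and drop it from the notation. Put
\[
\varepsilon=\frac R{2(1+x)},\qquad b=-R+\varepsilon .
\]
The inequality $\kappa(b)<0$ persists for nearby $t$. We may therefore differentiate \eqref{inv} with $b$ held fixed, using \eqref{re} for domination:
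\[
\partial_t\log\psi(x)=\frac{g'(0)}{\bar c}+\frac{\bar c}{2\pi i\,\psi(x)}\int_{(b)}\frac{e^{sx}g(s)}{\kappa(s)^2}\,ds .
\]
We have $|g'(0)|\le G(2a)$ by Cauchy's estimate and $e^{bx}\le C\psi(x)$ by \eqref{lund}. So it suffices to bound the integral by $e^{bx}$ times the right side of \eqref{st}.

\emph{The part $|u|\le a$.} Since $|b|\ge\varepsilon$, \eqref{re} and \eqref{cvx} give $|\kappa(s)|\ge D(\varepsilon^2+u^2)=D|s+R|^2$. Taylor's formula at $-R$ gives $|\kappa(s)|\ge DR|s+R|-C|s+R|^2$. Combining the two, $|\kappa(s)|\ge|s+R|/C$. This part is thus at most
\[
Ce^{bx}G(2a)\int\frac{du}{\varepsilon^2+u^2}\le Ce^{bx}(1+x)G(2a).
\]

\emph{The part $|u|>a$.} Here $|J/p|\le\frac12(a/|u|)^2$ by \eqref{a}, and
\[
\frac{e^{sx}g}{\kappa^2}=\sum_{j\ge0}(-1)^j(j+1)K_j,\qquad K_j=\frac{e^{sx}gJ^j}{p^{j+2}} .
\]
The terms with $j\ge k-1$ have total modulus at most $Ce^{bx}M(|u|)(a/|u|)^{2k+2}$. They produce the last term of \eqref{st}.

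Now let $j\le k-2$, so that $x-jQ\ge Q$. In the region $\{\Re s\le b,\ |s-b|\ge a\}$ we have $|s|\ge a$ and
\[
|e^{sx}J^j|\le(2A)^je^{(x-jQ)\Re s}\le(2Ae^{A^2Q})^j\,e^{bx}\,e^{Q(\Re s-b)} .
\]
By \eqref{a},
\[
|K_j(s)|\le C\,2^{-j}e^{bx}e^{Q(\Re s-b)}|g(s)||s|^{-4}.
\]
Since $|g(s)|\le C(|s|^2+e^{-Q\Re s})$ in this region, $K_j=O(|s|^{-2})$ there. By Cauchy's theorem the two half-lines may be replaced by the half-circle $|s-b|=a$, $\Re s\le b$, which lies in $|s|\le2a$. The integral of $K_j$ is therefore at most $C2^{-j}e^{bx}G(2a)$ in modulus. As $\sum(j+1)2^{-j}<\infty$, the proof is complete.
\end{proof}

\begin{lem}\label{res}
Let $\delta=\sup_{s\in S}|e^{h\kappa_1(s)}-e^{h\kappa_0(s)}|/\{h(1+|s|)^2\}$. Then $G(2a)\le C\delta$, and for every integer $k\ge1$
\begin{equation}\label{rs}
\int_a^\infty M(r)\Big(\frac ar\Big)^{2k+2}dr\le C\delta+(1+\delta\sqrt T)\Big(\frac Cm\Big)^{2k+1}.
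\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: two bounds on $g$.} We first show that
\begin{equation}\label{g1}
|g(s)|\le C\delta r^2e^{2Ahr^2}\qquad(s\in S,\ |u|\le r,\ r\ge1).
\end{equation}
On this rectangle $\Re\kappa_0\ge-Ar^2-C$, so $|e^{hg}-1|\le\tau:=Ch\delta r^2e^{Ahr^2}$. If $\tau\le1/2$, then $hg$ is the principal logarithm of $e^{hg}$, by continuity and $g(0)=0$. Thus $|g|\le2\tau/h$. If $\tau>1/2$, then $|g|\le Cr^2\le Ch^{-1}e^{Ahr^2}\le2C\tau h^{-1}e^{Ahr^2}$. This proves \eqref{g1}, and hence $G(2a)\le C\delta$.

Next, $J_1-J_0$ is bounded on $S$. The real and imaginary parts of $g(ir_0)$ show that $|D_1-D_0|r_0^2$ and $|c_1-c_0|r_0$ are at most $M(r_0)+C$. Therefore
\begin{equation}\label{g2}
M(r)\le C(1+M(r_0))(r/r_0)^2\qquad(r\ge r_0\ge1).
\end{equation}

\emph{Step 2: a convex majorant.} Let $r_0=\epsilon m$, where $\epsilon\in(0,1)$ is a small constant chosen below. If $r_0<a$, then $m$ is bounded and \eqref{rs} follows from $M(r)\le Cr^2$. Assume $r_0\ge a$. We construct $H\ge M$ on $[a,r_0]$ such that $\log H$ is convex in $\log r$ and
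\begin{equation}\label{H}
H(a)\le C\delta,\qquad H(r_0)\le C\big(\delta T^{1/12}r_0^2+r_0^{-1}\big).
\end{equation}
If $hL\le1$, the right side of \eqref{g1} will do, provided $2A\epsilon^2\le1/12$.

If $hL>1$, take $H(r)=G(2r)$. The convexity is Hadamard's three circles theorem, so only $H(r_0)$ needs attention. Let $V=\min\{r_0,\sqrt{L/(48Ah)}\}$. By \eqref{g1}, $|g|\le C\delta r_0^2T^{1/24}$ on the segment $[-iV,iV]$. Let $N=\lceil12eQr_0\rceil+2$, and let $P$ be the Taylor polynomial of $g$ at $0$ of degree $N-1$. For $|s|\le2r_0$,
\[
|g(s)-P(s)|\le2A\sum_{j\ge N}\frac{(Q|s|)^j}{j!}\le4A\Big(\frac{eQ|s|}N\Big)^N .
\]
Bernstein's inequality for the growth of a polynomial off a segment gives $|P(s)|\le(3|s|/V)^N\max_{[-iV,iV]}|P|$ for $|s|\ge V$. Applying it on $|s|=2r_0$, we find
\[
G(2r_0)\le C\delta r_0^2T^{1/24}(6r_0/V)^N+8A\,2^{-N}.
\]
We have $N\le C_1\epsilon m$. Since $r_0\le L$, we also have $\log(6r_0/V)\le C_2\log(ehL)$. Neither constant depends on $\epsilon$. Hence $(6r_0/V)^N\le T^{C_1C_2\epsilon}\le T^{1/24}$ for small $\epsilon$. As $2^{-N}\le C/r_0$, \eqref{H} follows.

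\emph{Step 3: integration.} Put $H_*=H(r_0)(a/r_0)^{2k+1/2}$. By convexity, $H(r)(a/r)^{2k+1/2}$ attains its maximum over $[a,r_0]$ at an endpoint. So $[a,r_0]$ contributes at most $2a(H(a)+H_*)$ to the integral in \eqref{rs}. By \eqref{g2}, $[r_0,\infty)$ contributes at most $C(a/r_0)^{2k+1}+CH_*$. By \eqref{H},
\[
H_*\le C\delta T^{1/12}(a/r_0)^{2k-3/2}+C(a/r_0)^{2k+1}.
\]
If $r_0\ge T^{1/6}$, the first term on the right is at most $C\delta$, because $2k-3/2\ge1/2$. If $r_0<T^{1/6}$, it is at most $C\delta\sqrt T(a/r_0)^{2k+1}$, because $T^{1/12}r_0^{5/2}\le\sqrt T$. This proves \eqref{rs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Take $\theta_0=\theta$ and $\theta_1=\hat\theta_n$. Then $\delta\le2d_n(\theta)+T^{-1/2}$. By Proposition \ref{stab} and Lemma \ref{res}, for all $x>0$,
\[
|\log\hat\psi_n(x)-\log\psi(x)|\le(1+\delta\sqrt T)\Big\{\frac{C(1+x)}{\sqrt T}+\Big(\frac Cm\Big)^{2k(x)+1}\Big\}.
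\]
The first factor does not depend on $x$, and its second moment is bounded by Lemma \ref{emp}. Enlarging $C$ finishes the proof.
\end{proof}

\begin{remark}
The set $\{\theta'\in\Theta:d_n(\theta')\le K/\sqrt T\}$ contains $\theta$ with probability at least $1-C/K^2$. Any two of its members have $\delta\le2K/\sqrt T$. It thus yields a finite-sample confidence band for $\log\psi$ on all of $(0,\infty)$, of width at most $(1+2K)e_n(x)$.
\end{remark}

\section{The Minimax Risk}\label{low}

\subsection{The lower bound and its consequences}

Let $\mathcal R(x)=\inf_{\hat\psi}\sup_{\theta\in\Theta}E_\theta|\log\hat\psi-\log\psi(x)|$, where the infimum runs over all positive measurable functions of the increments.

\begin{thm}\label{lower}
For every $\eta>0$ there is a constant $C$ with the following property. If $x>0$ and the integer $k\ge1$ satisfy
\begin{equation}\label{adm}
\Gamma+2\eta\le\frac{x+\eta}k\le Q,
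\end{equation}
then
\[
\mathcal R(x)\ge\frac x{C\sqrt T}+\Big(\frac1{Cm}\Big)^{2k+1}.
\]
The bound already holds on the part of $\Theta$ where $c=D=1$, so knowing $c$ and $\sigma$ does not improve the rate.
\end{thm}

If $\Gamma=0$, $\eta\le Q/4$ and $\eta\le x\le k(x)Q-\eta$, then $k=k(x)$ satisfies \eqref{adm}. Theorems \ref{upper} and \ref{lower} therefore give \eqref{main}.

\begin{cor}\label{fixed}
Fix $x$ with $x>k\Gamma$, where $k=k(x)$. With constants depending on $x$ but not on $(T,h)$,
\[
\inf_{\hat\Phi}\sup_\Theta E|\hat\Phi-\Phi(x)|\asymp\mathcal R(x)\asymp T^{-1/2}+m^{-(2k+1)}.
\]
As $T\to\infty$, this is $O(T^{-1/2})$ if and only if $T(h/\log T)^{2k+1}=O(1)$. For fixed $h$ it has order $(\log\log T/\log T)^{2k+1}$.
\end{cor}

\begin{proof}
Since $k\Gamma<x<kQ$, \eqref{adm} holds for small $\eta$. By \eqref{lund}, estimators of $\psi(x)$ may be projected onto $[e^{-A^2(x+Q)},1]$, where the two losses are comparable. The remaining assertions follow from \eqref{m}. Note that when $hL>1$, both $Tm^{-(4k+2)}$ and $T(h/L)^{2k+1}$ are at least $TL^{-(4k+2)}$, which diverges.
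\end{proof}

\begin{cor}\label{grow}
Fix $h$ and let $T\to\infty$. If $x\sim\alpha Q\log T/\log\log T$ with $\alpha>0$, then
\[
\mathcal R(x)=T^{-\min(2\alpha,\,1/2)+o(1)} .
\]
If $\alpha>1/4$, then $\mathcal R(x)\asymp x/\sqrt T$ uniformly in $x\ge\alpha Q\log T/\log\log T$.
\end{cor}

\begin{proof}
Take $\eta=(Q-\Gamma)/4$. For large $x$ the integer $k(x+\eta)$ satisfies \eqref{adm}. We have $\log m\sim\log L$. If $x\sim\alpha QL/\log L$, the second terms in Theorems \ref{upper} and \ref{lower} are therefore both $T^{-2\alpha+o(1)}$. For the last assertion, note that $(C/m)^{2k(x)+1}$ is nonincreasing in $x$ once $m>C$.
\end{proof}

\begin{remark}
We do not identify the best constant inside $(C/m)^{2k+1}$, so the transition at $\alpha=1/4$ is located only to first order. When $\Gamma>0$, Corollary \ref{fixed} omits the bounded set of capitals with $x\le k(x)\Gamma$. There we assert only the upper bound.
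\end{remark}

\subsection{The proof of Theorem \ref{lower}}

The perturbation of the claim law is built from the following polynomial.

\begin{lem}\label{poly}
For every $N\ge1$ there is a real even trigonometric polynomial $f(t)=\sum_{|j|\le2N}f_je^{ijt}$ such that:
\begin{enumerate}
\item[(a)] $f\ge0$ on $\mathbb R$, $f\ge1/4$ on $[3,4]$, and $\sum|f_j|\le2$;
\item[(b)] $f(t)=(2-2\cos t)^N\tilde f(t)$, where $\tilde f$ is a trigonometric polynomial of degree at most $N$ whose coefficients have absolute sum at most $1$;
\item[(c)] $|f(t)|\le|2t|^{2N}$ for complex $t$ with $|t|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
With $v=(1-\cos t)/2$, take the Bernstein polynomial of $(v-\frac12)_+$:
\[
f(t)=\sum_{j=N+1}^{2N}\Big(\frac j{2N}-\frac12\Big)\binom{2N}jv^j(1-v)^{2N-j}.
\]
Jensen's inequality gives $(v-\frac12)_+\le f\le\frac12$, and $v\ge3/4$ on $[3,4]$. Bernstein polynomials preserve Lipschitz constants, so $|f'|\le1/2$. By the Cauchy--Schwarz inequality and Parseval's identity, $\sum|f_j|\le\frac12+\frac12\pi/\sqrt3<2$.

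The Fourier coefficients of $v$, and those of $1-v$, have absolute sum $1$. Factoring out $(4v)^N$ gives (b). For complex $|t|\le1$ we have $|\tilde f(t)|\le e^N$ and $|2-2\cos t|\le1.1|t|^2$, which gives (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $c=D=1$, so that $p(s)=s^2+s$, and let $\lambda_0=\min\{1/2,1/(4Q)\}$. Every $\nu$ on $[\Gamma,Q]$ of mass at most $2\lambda_0$ gives a point of $\Theta$ with $\bar c\ge1/2$. We use Le Cam's two-point bound: if the laws of the sample under $\theta_0$ and $\theta_1$ are within total variation distance $1/2$, then
\[
\mathcal R(x)\ge\tfrac14|\log\psi_1(x)-\log\psi_0(x)|\ge\tfrac14|\Phi_1(x)-\Phi_0(x)| .
\]
It is enough to obtain the two terms of the theorem separately. Note that \eqref{adm} implies $\eta\le x\le kQ$.

\emph{Step 1: the term $x/\sqrt T$.} Let $\psi_\lambda$ and $R_\lambda$ correspond to $\nu=\lambda\delta_Q$. Compare $\lambda_0$ with $\lambda_0(1+t)$, where $t=1/(2\sqrt T)$. Even for continuous observation the Kullback--Leibler divergence is at most $T\lambda_0t^2/2\le1/16$. By Pinsker's inequality the two-point bound applies.

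By \eqref{pk}, $\psi_\lambda(x)=E\rho^{K}$, where $K=\min\{j:Z_j>x\}$ has a law free of $\lambda$. Thus $\log\psi_\lambda(x)$ is convex in $\log\lambda$, and
\[
\log\frac{\psi_{\lambda_0(1+t)}(x)}{\psi_{\lambda_0}(x)}\ge\frac{\log(1+t)}{\log2}\,\log\frac{\psi_{\lambda_0}(x)}{\psi_{\lambda_0/2}(x)} .
\]
The last logarithm is continuous and positive for $x>0$. By \eqref{lund} it is at least $(R_{\lambda_0/2}-R_{\lambda_0})x-C$, and $R_{\lambda_0/2}>R_{\lambda_0}$. So it is at least $x/C$ for $x\ge\eta$, and $\mathcal R(x)\ge x/(C\sqrt T)$.

\emph{Step 2: two families of claim laws.} Let $\bar m=\min(m,L)$. If $k>\bar m$, then \eqref{mf} gives $(em)^{-2k}\le1/T$, and Step 1 already proves the theorem. Assume $k\le\bar m$, and put
\[
N=\lceil4\bar m\rceil,\qquad\ell=\epsilon/m,\qquad q=(x+\eta)/k,\qquad y_0=q-\eta .
\]
Here $\epsilon>0$ is small and depends only on $Q$ and $\eta$. The constants in Steps 4 and 5 do not depend on $\epsilon$. We have
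\[
2k+2\le N\le5\bar m,\qquad N\ell\le5\epsilon,\qquad x=(k-1)q+y_0 .
\]
With $f$ from Lemma \ref{poly}, define
\[
\xi=\sum_{|j|\le2N}f_j\,\delta_{y_0+j\ell},\qquad\Xi(s)=\int e^{-sy}\xi(dy)=e^{-sy_0}f(i\ell s).
\]
If $10\epsilon\le\eta$, then $\xi$ is supported in $[q-2\eta,q]\subset[\Gamma,Q]$. Since $\Xi(0)=\Xi'(0)=0$, its positive and negative parts $\xi_\pm$ have the same mass and the same first moment. This mass is at most $1$. Set
\[
\nu_\pm=\lambda_0(z_1\delta_q+z_2\xi_\pm).
\]
For each $z=(z_1,z_2)\in[\frac12,1]^2$ these give two points of $\Theta$ with the same $c,\sigma,\lambda$ and $\mu$.

\emph{Step 3: the two samples are close for every such $z$.} Let $\Pi(\nu)$ be the compound Poisson law with L\'evy measure $h\nu$. As $\nu_+$ and $\nu_-$ have equal mass,
\[
\Pi(\nu_+)-\Pi(\nu_-)=h\lambda_0z_2\,\xi*\int_0^1\Pi\big(t\nu_++(1-t)\nu_-\big)\,dt .
\]
Let $\phi$ be the centred normal density of variance $2h$. It follows that the total variation distance between the two $n$-samples is at most $T\|\xi*\phi\|_1$. By Lemma \ref{poly}(b), $\xi$ is the convolution of $(2\delta_0-\delta_\ell-\delta_{-\ell})^{*N}$ with a measure of total variation at most $1$. The $L^2$ norm of the Hermite polynomials then gives
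\[
\|\xi*\phi\|_1\le\ell^{2N}\|\phi^{(2N)}\|_1\le\ell^{2N}(2h)^{-N}\sqrt{(2N)!}\le(N\ell^2/h)^N .
\]
Let $5\epsilon^2\le1/e$. If $hL\le1$, then $N\ell^2/h\le1/e$ and $N\ge4L$. If $hL>1$, then $N\ell^2/h\le1/(ehm)\le(ehL)^{-1/2}$ and $N\ge4m$. In both cases $\|\xi*\phi\|_1\le T^{-2}$, so the two-point bound applies.

It remains to find $z$ for which the two survival probabilities differ enough. The terms of their expansions could cancel at a given $z$. To avoid this, we allow $z$ to be complex and examine a single Taylor coefficient.

\emph{Step 4: a bound for complex $z$.} Let $|z_1|,|z_2|\le2$ and $J_\pm(s)=\int(e^{-sy}-1)\nu_\pm(dy)$. Then
\[
|J_\pm(s)|\le4e^{q(\Re s)_-},\qquad J_+-J_-=\lambda_0z_2\Xi .
\]
On $\Re s=4$ we have $|p|\ge|s|^2\ge16$. Hence
\[
Y(z)=\frac1{2\pi i}\int_{(4)}e^{sx}\Big(\frac1{p+J_+}-\frac1{p+J_-}\Big)ds=\sum_{j\ge1}Y_j(z),\qquad
Y_j=\frac{(-1)^j}{2\pi i}\int_{(4)}e^{sx}\frac{J_+^j-J_-^j}{p^{j+1}}\,ds ,
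\]
is holomorphic in $z$, and $Y_j$ is a homogeneous polynomial of degree $j$. By \eqref{inv}, $\Phi_+(x)-\Phi_-(x)=\bar c\,Y(z)$ for $z\in[\frac12,1]^2$.

On $\Re s=4$ we have $|J_+^j-J_-^j|\le j4^{j-1}|\Xi|$. By Lemma \ref{poly}, $|\Xi|\le2\min(1,|2\ell s|^{2k+2})$ there. Since $x\le kQ$,
\[
\sum_{j\ge k}|Y_j|\le C^k\int_{\mathbb R}\min\{|u|^{-1},2\ell\}^{2k+2}du\le C^k\ell^{2k+1}.
\]
If $j<k$, then $jq\le x$, so $e^{sx}J_\pm^j$ is bounded in $\Re s\le4$. The line may then be replaced by the circle $|s|=2$, which encloses both zeros of $p$. On that circle $|\Xi|\le e^{2Q}(4\ell)^{2N}$, where $4\ell\le1$. So $\sum_{j<k}|Y_j|\le C^k(4\ell)^{2N}$. Altogether,
\begin{equation}\label{Yup}
|Y(z)|\le C_1^k\ell^{2k+1}\qquad(|z_1|,|z_2|\le2).
\end{equation}

\emph{Step 5: one large coefficient.} The coefficient of $z_1^{k-1}z_2$ in $Y$ comes from $Y_k$ alone. It equals $k(-\lambda_0)^kI$, where
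\[
I=\frac1{2\pi i}\int_{(4)}e^{sx}(e^{-sq}-1)^{k-1}\frac{\Xi(s)}{p(s)^{k+1}}\,ds .
\]
Expand $(e^{-sq}-1)^{k-1}$. For $j\le k-2$ the function $e^{s(x-jq)}\Xi(s)$ is bounded in $\Re s\le4$. As in Step 4, these terms contribute in total at most
\begin{equation}\label{err}
C^k(4\ell)^{2N}\le C^k(16\epsilon)^{2k+1}\ell^{2k+1},
\end{equation}
where we used $2N\ge4k+2$ and $\ell\le\epsilon$.

Since $x=(k-1)q+y_0$, the remaining term is
\[
I_0=\frac1{2\pi i}\int_{(4)}\frac{f(i\ell s)}{p(s)^{k+1}}\,ds .
\]
The numerator is bounded in vertical strips, and its zero at $0$ cancels the pole there. Moving to the imaginary axis and setting $t=\ell u$, we get
\[
I_0=\frac{(-1)^{k+1}\ell^{2k+1}}\pi\int_0^\infty\frac{f(t)}{t^{2k+2}}\,\Re\big[(1-i\ell/t)^{-k-1}\big]\,dt .
\]
For real $y$ we have $|(1-iy)^{-k-1}|\le1$ and $|(1-iy)^{-k-1}-1|\le(k+1)|y|$. Since $2(k+1)\ell\le5\epsilon$, the real part above is at least $1/2$ for $t\ge5\epsilon$. The integrand is thus nonnegative there, and $[3,4]$ contributes at least $16^{-k-1}/8$. For $t<5\epsilon$, Lemma \ref{poly}(c) and $2N\ge4k+4$ bound the modulus of the integrand by $(20\epsilon)^{2k+2}$.

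If $20\epsilon\le1/16$, we conclude that $|I_0|\ge16^{-k-2}\ell^{2k+1}/\pi$. For small $\epsilon$, \eqref{err} is at most half of this for every $k\ge1$. So the coefficient of $z_1^{k-1}z_2$ has modulus at least $C_2^{-k}\ell^{2k+1}$. By Cauchy's estimate,
\begin{equation}\label{Ylow}
\max_{|z_1|,|z_2|\le1}|Y(z)|\ge C_2^{-k}\ell^{2k+1}.
\end{equation}

\emph{Step 6: return to real $z$.} We use the two-constants theorem in the following form. There is an absolute constant $\omega\in(0,1)$ such that every holomorphic function $\Upsilon$ on $\{|\zeta|<2\}$ with $|\Upsilon|\le1$ satisfies
\[
\max_{|\zeta|\le1}|\Upsilon|\le\Big(\max_{[1/2,1]}|\Upsilon|\Big)^\omega .
\]
One may take for $\omega$ the minimum over the closed unit disc of the harmonic measure of $[\frac12,1]$ in the slit disc. By \eqref{Yup} we can apply this to $Y/(C_1^k\ell^{2k+1})$, in each variable in turn. With \eqref{Ylow} we obtain
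\[
\max_{z\in[1/2,1]^2}|Y(z)|\ge(C_1C_2)^{-k/\omega^2}C_1^k\,\ell^{2k+1}\ge(Cm)^{-(2k+1)} .
\]
For a maximizing $z$, Step 3 and the two-point bound give $\mathcal R(x)\ge|Y(z)|/8$.
\end{proof}

\section{Asymptotic Normality}\label{clt}

Computing $\hat\psi_n$ requires a minimization over $\Theta$ and knowledge of $Q$. In the parametric range of Corollary \ref{fixed}, a single Fourier integral suffices. The estimator below is of the spectral type used in \cite{ZY2,NRST}, and it does not involve $Q$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put
\[
U=\sqrt{\frac{\log\min(T,1/h)}{8Ah}},\qquad
\tilde\Phi_n(x)=\frac{X_T-X_0}{2\pi T}\int_{-U}^U\chi(u/U)\frac{e^{(1+iu)x}}{\tilde\kappa_n(1+iu)}\,du .
\]
Here $\tilde\kappa_n=h^{-1}\log\varphi_n$, with the branch that is continuous in $u$ and real at $u=0$. We set $\tilde\Phi_n=0$ if the expression is undefined.

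Let $w=\Phi/\bar c$, extended by $0$ to the negative half-line, let $w_2=w*w$, and define
\[
\Lambda_x(y)=y\,w(x)-\bar c\,\{w_2(x+y)-w_2(x)\}.
\]

\begin{thm}\label{normal}
Fix $\theta\in\Theta$, an integer $k\ge1$ and $x>(k-1)Q$. If $T\to\infty$ and $T(h/\log T)^{2k+1}\to0$, then
\[
\sqrt T\big(\tilde\Phi_n(x)-\Phi(x)\big)\xrightarrow{D}
\mathcal N\Big(0,\ \sigma^2\Lambda_x'(0)^2+\lambda\int\Lambda_x(-y)^2F(dy)\Big).
\]
\end{thm}

\begin{proof}
Constants may now depend on $\theta,x,k$ and $\chi$. Write $s=1+iu$. On this line $|\kappa(s)|\ge|s|^2/C$. For all real $y$,
\begin{equation}\label{w2}
w_2(y)=\frac1{2\pi}\int e^{sy}\kappa(s)^{-2}du .
\end{equation}
Thus $w_2$ is of class $C^2$, and $w_2,w_2',w_2''$ are $O(e^y)$. Eventually $h\le T^{-1/(2k+2)}$, so $U\ge\sqrt{L/h}/C$ and $U^{-(2k+1)}=o(T^{-1/2})$.

\emph{Bias.} We have $1/\kappa=\sum_{j<k}(-J)^jp^{-j-1}+O(|s|^{-2k-2})$. For $j<k$, $J^j$ is the Laplace transform of a finite signed measure on $[0,jQ]$. For $y$ in that interval, $x-y\ge x-(k-1)Q>0$. Integrating by parts $2k$ times gives, uniformly in $y$,
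\[
\int e^{iu(x-y)}(1-\chi(u/U))\,p(s)^{-j-1}du=O(U^{-2k-1}).
\]
By \eqref{inv}, it follows that
\begin{equation}\label{bias}
\frac1{2\pi}\int\chi(u/U)\frac{e^{sx}}{\kappa(s)}\,du=w(x)+o(T^{-1/2}).
\end{equation}

\emph{Linearization.} Let $d=d_n(\theta)$, which is $O_P(T^{-1/2})$ by Lemma \ref{emp}, and let $\zeta=\varphi_ne^{-h\kappa}-1$. For $|u|\le U$ we have $|e^{-h\kappa}|\le C\min(T,1/h)^{1/8}$. Therefore
\[
|\zeta|\le Ch|s|^2T^{1/8}d\le CLT^{1/8}d .
\]
With probability tending to one, $\tilde\kappa_n-\kappa=h^{-1}\log(1+\zeta)$ and $|\tilde\kappa_n/\kappa-1|\le1/2$ throughout this range. In that case
\[
\Big|\frac1{\tilde\kappa_n}-\frac1\kappa+\frac\zeta{h\kappa^2}\Big|\le Cd^2T^{1/4}(h+|s|^{-2}).
\]
Since $hU\to0$, the integral of the right side over $[-U,U]$ is $O_P(T^{-3/4})$.

In the linear term, replace $\chi(u/U)\zeta$ by $\varphi_n-e^{h\kappa}$ on the whole line. The error is at most
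\[
Cd\int|\chi(u/U)e^{-h\kappa(s)}-1|\,|s|^{-2}du=o_P(T^{-1/2}).
\]
Indeed, dominated convergence applies on $|u|\le h^{-1/2}$, and the rest of the integral is $O(h^{-1/8}h^{1/2})$. By \eqref{w2} and \eqref{bias},
\[
\frac1{2\pi}\int\chi(u/U)\frac{e^{sx}}{\tilde\kappa_n(s)}\,du
=w(x)-\frac1T\sum_{i=1}^n\{w_2(x+\Delta_iX)-Ew_2(x+\Delta_1X)\}+o_P(T^{-1/2}).
\]
The centred term here is at most $Cd$ in modulus. Multiplying by $(X_T-X_0)/T=\bar c+T^{-1}\sum(\Delta_iX-\bar ch)$, we get
\[
\sqrt T\big(\tilde\Phi_n(x)-\Phi(x)\big)=\frac1{\sqrt T}\sum_{i=1}^n\{\Lambda_x(\Delta_iX)-E\Lambda_x(\Delta_1X)\}+o_P(1).
\]

\emph{Limit law.} Let $v\in C^2$ vanish at $0$, with $v,v',v''$ of at most exponential growth. Dynkin's formula gives
\[
h^{-1}Ev(\Delta_1X)\to Dv''(0)+cv'(0)+\int v(-y)\,\nu(dy).
\]
The choices $v=\Lambda_x$ and $v=\Lambda_x^2$ show that the variance of the normalized sum tends to the stated value. The choice $v=\Lambda_x^4$ shows that the fourth moments of its terms add up to $O(1/T)$. Lyapunov's theorem completes the proof.
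\end{proof}

\begin{remark}
The sampling condition holds whenever $nh^{2k+2}$ is bounded. It cannot be substantially weakened. If $\max\{(k-1)Q,k\Gamma\}<x<kQ$ and $T(h/\log T)^{2k+1}\to\infty$, then by Corollary \ref{fixed} no estimator of $\Phi(x)$ has maximal risk $O(T^{-1/2})$ over $\Theta$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BOS} A. Behme, D. Oechsler and R. L. Schilling, On $q$-scale functions of spectrally negative L\'evy processes, arXiv:2109.09359.
\bibitem{CGY} C. Cai, J. Guo and H. You, Non-parametric threshold estimation for classical risk process perturbed by diffusion, arXiv:1606.06459.
\bibitem{CL} T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, \emph{Ann. Statist.} 39 (2011).
\bibitem{DT} L. Demanet and A. Townsend, Stable extrapolation of analytic functions, \emph{Found. Comput. Math.} 19 (2019).
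\bibitem{DS} L. D\"oring and M. Savov, (Non)differentiability and asymptotics for potential densities of subordinators, \emph{Electron. J. Probab.} 16 (2011).
\bibitem{DG} F. Dufresne and H. U. Gerber, Risk theory for the compound Poisson process that is perturbed by diffusion, \emph{Insurance Math. Econom.} 10 (1991).
\bibitem{Du} F. Dussap, Nonparametric estimation of the expected discounted penalty function in the compound Poisson model, \emph{Electron. J. Stat.} 16 (2022).
\bibitem{Ge} H. U. Gerber, An extension of the renewal equation and its application in the collective theory of risk, \emph{Skand. Aktuarietidskr.} (1970).
\bibitem{HPZ} Y. Henkes, B. P. G. van Parys and B. Zwart, Decision-centric large deviations for data-driven capital buffers in ruin models, arXiv:2607.17732.
\bibitem{IS} H. Irie and Y. Shimizu, Approximation and estimation of scale functions for spectrally negative L\'evy processes, arXiv:2402.13599.
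\bibitem{JR} J. Jacod and M. Rei\ss, A remark on the rates of convergence for integrated volatility estimation in the presence of jumps, \emph{Ann. Statist.} 42 (2014).
\bibitem{KR} J. Kappus and M. Rei\ss, Estimation of the characteristics of a L\'evy process observed at arbitrary frequency, \emph{Stat. Neerl.} 64 (2010).
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, \emph{Probab. Theory Related Fields} 113 (1999).
\bibitem{Ma} C. Mancini, Estimation of the characteristics of the jumps of a general Poisson-diffusion model, \emph{Scand. Actuar. J.} (2004).
\bibitem{NR} M. H. Neumann and M. Rei\ss, Nonparametric estimation for L\'evy processes from low-frequency observations, \emph{Bernoulli} 15 (2009).
\bibitem{NRST} R. Nickl, M. Rei\ss, J. S\"ohl and M. Trabs, High-frequency Donsker theorems for L\'evy measures, \emph{Probab. Theory Related Fields} 164 (2016).
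\bibitem{Pi} S. M. Pitts, Nonparametric estimation of compound distributions with applications in insurance, \emph{Ann. Inst. Statist. Math.} 46 (1994).
\bibitem{SZ} Y. Shimizu and Z. Zhang, Asymptotically normal estimators of the ruin probability for L\'evy insurance surplus from discrete samples, \emph{Risks} 7 (2019).
\bibitem{ZY1} Z. Zhang and H. Yang, Nonparametric estimate of the ruin probability in a pure-jump L\'evy risk model, \emph{Insurance Math. Econom.} 53 (2013).
\bibitem{ZY2} Z. Zhang and H. Yang, Nonparametric estimation for the ruin probability in a L\'evy risk model under low-frequency observation, \emph{Insurance Math. Econom.} 59 (2014).
\end{thebibliography}

\end{document}
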